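# Sharp Rate Conditions for Renorming Linear Asymptotically Demicontractive Operators, with Applications to Multistep Implicit Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when linear asymptotically demicontractive operators on Hilbert space are necessarily nonexpansive for an equivalent inner product. Let $k_n\downarrow1$, $0<\kappa<1$ and $0\le\alpha\le1$. Every linear $(k_n,\kappa)$-asymptotically demicontractive operator with $\|T^{n+1}-T^n\|=O(n^{-\alpha})$ admits such an inner product if and only if $\sum\sqrt{k_n-1}/n<\infty$ when $\alpha=0$, $k_n-1=O((\log n)^{-2})$ when $0<\alpha<1$, and $k_n-1=O((\log\log n)^{-2})$ when $\alpha=1$. The last equivalence also holds for $\kappa=0$. Under these conditions, a multistep implicit midpoint iteration for commuting linear operators converges strongly to the nearest common solution. It uses no powers of the operators, and its steps need only satisfy one divergence condition. For $\alpha=1$, the rate condition is also necessary for this convergence theorem.

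**Keywords:** asymptotically demicontractive operator; uniform asymptotic regularity; similarity to a contraction; multistep implicit iteration; strong convergence

**MSC:** 47H09; 47J25; 47A20; 47A60

## 1. Introduction

In what follows, $\mathcal H$ is a real or complex Hilbert space, and $\{k_n\}$ is a nonincreasing sequence with limit $1$. Given operators $T_1,\dots,T_p$ on $\mathcal H$, the common solution problem asks for $x$ such that

$$x=T_ix,\qquad i=1,\dots,p.\tag{1}$$

For one nonexpansive operator $T$, a standard method is the implicit midpoint rule (see [1]),

$$x_{n+1}=x_n-\tau_n(I-T)\Big(\frac{x_n+x_{n+1}}2\Big).$$

Xu and Lan [2] asked how implicit rules can be carried over to the asymptotically demicontractive operators of Liu [3], and which conditions give strong convergence. Their schemes use the power $T^n$ at step $n$, an auxiliary contraction that fixes the solution, and uniform asymptotic regularity.

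The first two devices are unnecessary if $T$ is nonexpansive for some equivalent inner product, since the nonexpansive theory then applies to $T$ itself. For nonlinear operators this already fails on the real line, as [2] (Example 4) shows. For linear operators it is the classical problem of *similarity to a contraction*.

Foguel [4] showed that bounded powers do not imply such a similarity, and Paulsen [5] characterized it by a matrix von Neumann inequality. Le Merdy [6] found a counterexample with $\|T^{n+1}-T^n\|=O(1/n)$, that is, a Ritt operator.

The closest work is by Chalmoukis, Tsikalas and Yakubovich [7]. They constructed a counterexample with $\|T^n\|\le1+(\log(n+1))^{-1/2}$. They also proved similarity under a resolvent bound $(|\lambda|-1)\|(\lambda-T)^{-1}\|\le1+\varepsilon(|\lambda|-1)$, provided that the spectrum meets the unit circle only at $1$ and an integral condition holds. Their condition for Ritt operators excludes even $\varepsilon(t)=t$. This leaves the following question.

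**Question 1.** *How fast must $k_n$ tend to $1$ for a linear asymptotically demicontractive operator to be nonexpansive in an equivalent inner product? How much does uniform asymptotic regularity help?*

We measure regularity by

$$\|T^{n+1}-T^n\|=O(n^{-\alpha}),\qquad 0\le\alpha\le1,\tag{R$_\alpha$}$$

where $\alpha=0$ imposes no restriction on our operators. For $0<\kappa<1$, we prove that the necessary and sufficient condition is

$$\begin{cases}\sum_{n\ge1}\sqrt{k_n-1}\,/\,n<\infty,&\alpha=0,\\[2pt] k_n-1=O\big((\log n)^{-2}\big),&0<\alpha<1,\\[2pt] k_n-1=O\big((\log\log n)^{-2}\big),&\alpha=1.\end{cases}\tag{C$_\alpha$}$$

Section 2 collects definitions and known tools. Section 3 proves sufficiency and necessity. Section 4 treats the implicit midpoint rule for (1), and Section 5 lists what remains open.

## 2. Preliminary

All operators below are bounded and linear.

**Definition 1** ([2,3])**.** *Let $\kappa\in[0,1)$ and put $\varepsilon_n=k_n^2-1$. A linear operator $T$ is $(k_n,\kappa)$-asymptotically demicontractive if*

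$$\|T^nx\|^2\le(1+\varepsilon_n)\|x\|^2+\kappa\|x-T^nx\|^2,\qquad x\in\mathcal H,\ n\ge1.\tag{2}$$

By linearity, (2) is equivalent to the usual inequality at every fixed point. With $M=(k_1+1)/(1-\sqrt\kappa)$, it implies

$$\|T^n\|\le M,\qquad \operatorname{Re}\langle T^nx,x\rangle\le(1+\varepsilon_n/2)\|x\|^2.\tag{3}$$

The inequalities (3) pass to $T^*$ and to $rT$ for $0<r<1$. Complexification preserves (2) and (R$_\alpha$), and an equivalent Hilbert norm on the complexification restricts to one on the real space. We therefore use complex scalars when proving sufficiency. The symbol $\lesssim$ denotes an inequality up to a constant independent of the running variables.

For a polynomial $f=\sum f_nz^n$ with $d\times d$ matrix coefficients, put $f(T)=\sum f_n\otimes T^n$ and $\|f\|_\infty=\max_{\mathbb T}\|f\|$. The *spectrum* of $f$ is $\{n:f_n\ne0\}$. Integrals over the unit circle $\mathbb T$ use normalized measure.

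**Lemma 1** ([5], Chapters 8 and 9)**.**

(i) *$T$ is nonexpansive for an equivalent inner product if and only if $\|f(T)\|\lesssim\|f\|_\infty$ for all matrix polynomials. If $\|T\|\le1$, the constant is $1$.*

(ii) *Suppose that $\|T^Nf(T)\|\le K\|f\|_\infty$ for all matrix polynomials. Then there are a unitary $U$ and operators $\pi,B$ with $\|\pi\|\le1$, $\|B\|\le K$ and $T^{N+n}=\pi U^nB$ for all $n\ge0$.*

Let $f^{[j]}$ be the de la Vallée Poussin mean of $f$ whose multiplier equals $1$ on $[0,2^j]$ and decreases linearly to $0$ at $2^{j+1}$. Then $\|f^{[j]}\|_\infty\le3\|f\|_\infty$. The next estimate is essentially due to Peller [8].

**Lemma 2.** *If $\sup_i\|T^i\|\le M$ and $f$ has spectrum in $[n,m]$, $n\ge1$, then $\|f(T)\|\le M^2\sqrt{(m+1)/n}\,\|f\|_\infty$.*

**Proof.** We have $\langle f(T)x,y\rangle=\frac1n\sum_{a=0}^{n-1}\sum_{b=0}^m\langle f_{a+b}T^bx,T^{*a}y\rangle$, and the Hankel matrix $(f_{a+b})$ has norm at most $\|f\|_\infty$. □

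**Lemma 3** (Carleson–Hunt [9])**.** *For vectors $\xi_n$ in a Hilbert space,*

$$\int_{\mathbb T}\sup_m\Big\|\sum_{n\ge m}\xi_n\zeta^n\Big\|^2d\zeta\lesssim\sum_n\|\xi_n\|^2.$$

This follows from the scalar theorem by summing over coordinates.

If $T$ has bounded powers and $A=I-T$, the mean ergodic theorem gives a topological direct sum $\mathcal H=\ker A\oplus\mathcal H_0$, where $\mathcal H_0=\overline{\operatorname{ran}A}$. On $\mathcal H_0$, the operator $A$ is injective and sectorial of angle at most $\pi/2$. Put $\Sigma=\{z:|\arg z|<3\pi/4\}$ and $\psi(z)=z(1+z)^{-2}$.

**Lemma 4** (McIntosh [10]; see [11])**.** *Let $\varphi\not\equiv0$ be holomorphic on $\Sigma$, with $|\varphi(z)|\le C\min\{|z|,|z|^{-1}\}$. Then $\sup_{t>0}\|\varphi(tA)\|\lesssim C$, and for $x\in\mathcal H_0$,*

$$\int_0^\infty\|\psi(tA)x\|^2\frac{dt}t\lesssim\int_0^\infty\|\varphi(tA)x\|^2\frac{dt}t,\qquad x=30\int_0^\infty\psi(tA)^3x\,\frac{dt}t .$$

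## 3. Main Results

We begin with a lemma that turns approximate monotonicity at every scale into exact monotonicity. For self-adjoint $X$, write $X[\xi]=\langle X\xi,\xi\rangle$.

**Lemma 5.** *Let $V$ be an isometry and $\Phi(X)=V^*XV$. For $j>j_0$, let $b_j$ be a probability vector on $\{0,\dots,2^j\}$. Let $G_{j_0}\ge0$ and $G_j=\sum_ib_j(i)\Phi^i(G_{j-1})$. Suppose that operators $E_j\ge0$, $j\ge j_0$, satisfy the following:*

(i) *$\Phi(E_j)=E_j$, $\|E_j\|\to0$, and $D_j:=E_{j-1}-E_j$ is positive and invertible;*

(ii) *$\Phi(G_j)\le G_j+E_j$;*

(iii) *$\sum_{j>j_0}\sum_{m=1}^{2^{j+1}}\big(E_{j-1}[\xi]+E_{j-1}[V^{*m}\xi]\big)\le\delta\|\xi\|^2$ for all $\xi$.*

*Then there is an operator $Q$ with $\Phi(Q)\le Q$ and $\frac12G_{j_0}\le Q\le2G_{j_0}+3\delta I$.*

**Proof.** Put $\Delta_j=G_j-\Phi(G_j)+E_j\ge0$. Then

$$\sum_ib_j(i)\Phi^i(\Delta_{j-1})=\Delta_j+D_j.\tag{4}$$

Let $B_j=(\Delta_j+D_j)^{-1}D_j$. If $v=u-B_j(u+w)$, then $(\Delta_j+D_j)v=\Delta_ju-D_jw$. Pairing with $v$ and using the Cauchy–Schwarz inequality gives

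$$(\Delta_j+D_j)[v]\le\Delta_j[u]+D_j[w].\tag{5}$$

*Step 1: construction.* For $m\le0$, set $F_{j,m}=\Phi^{-m}(\Delta_j)$. For $m\ge1$, set $F_{j_0,m}=0$ and

$$F_{j,m}[\xi]=\sum_ib_j(i)F_{j-1,m-i}\big[\xi-V^mB_jV^{*m}\xi\big].$$

These operators are positive and vanish for $m>2^{j+1}$. We claim that

$$\Phi(F_{j,m+1})\le F_{j,m},\qquad m\in\mathbb Z.\tag{6}$$

This is clear if $j=j_0$ or $m<0$. For $m\ge1$, it follows by induction on $j$, because

$$(I-V^{m+1}B_jV^{*(m+1)})V=V(I-V^mB_jV^{*m}).$$

For $m=0$, the same identity, (4), and (5) with $w=0$ give

$$F_{j,1}[V\xi]\le(\Delta_j+D_j)[\xi-B_j\xi]\le\Delta_j[\xi].$$

By (6), the operator $Q_j=G_j+\sum_{m\ge1}F_{j,m}$ satisfies $\Phi(Q_j)\le Q_j+E_j$.

*Step 2: comparison operators.* Put $R_{j,m}=\Phi^{-m}(G_j-\Phi(G_j))$ for $m\le0$. For $m\ge1$, put $R_{j_0,m}=0$ and $R_{j,m}=\sum_ib_j(i)R_{j-1,m-i}$. Telescoping gives

$$\sum_{m\ge1}R_{j,m}=\sum_{m\ge1}R_{j-1,m}+G_{j-1}-G_j,$$

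and hence

$$G_j+\sum_{m\ge1}R_{j,m}=G_{j_0}.\tag{7}$$

Fix $\xi$. For $j>j_0$ and $1\le m\le2^{j+1}$, define

$$e_{j,m}=\sum_{i<m}b_j(i)e_{j-1,m-i}+E_{j-1}[\xi]+E_{j-1}[V^{*m}\xi],$$

and let $e_{j,m}=0$ otherwise. By (iii), $\sum_me_{j,m}\le\delta\|\xi\|^2$.

*Step 3: the estimate.* We show that, for all $m\ge1$ and all $u$,

$$\tfrac12R_{j,m}[\xi]-\Delta_j[u]-e_{j,m}\le F_{j,m}[\xi+V^mu]\le2R_{j,m}[\xi]+2\Delta_j[u]+2e_{j,m}.\tag{8}$$

This is trivial if $j=j_0$ or $m>2^{j+1}$. Otherwise put $w=V^{*m}\xi$ and $v=u-B_j(u+w)$. Then

$$F_{j,m}[\xi+V^mu]=\sum_ib_j(i)F_{j-1,m-i}[\xi+V^mv].$$

For $i<m$, apply (8) at level $j-1$, with $V^iv$ in place of $u$. For $i\ge m$, the value of the form is $\Delta_{j-1}[V^{i-m}\xi+V^iv]$, which lies between

$$\tfrac12R_{j-1,m-i}[\xi]-\Delta_{j-1}[V^iv]\quad\text{and}\quad2R_{j-1,m-i}[\xi]+2E_{j-1}[\xi]+2\Delta_{j-1}[V^iv].$$

By (4) and (5), $\sum_ib_j(i)\Delta_{j-1}[V^iv]\le\Delta_j[u]+E_{j-1}[w]$. Summing over $i$ proves (8).

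Now take $u=0$ and sum (8) over $m$. By (7),

$$\tfrac12G_{j_0}-\delta I\le Q_j\le2G_{j_0}+2\delta I.$$

Any weak operator cluster point $Q$ of $Q_j+\delta I$ has the required properties. □

The error that (3) allows at scale $2^j$ depends on the frequency $\zeta\in\mathbb T$. We measure it by

$$h_j(\zeta)=\inf_{n\ge1}\Big\{\frac{2^j}n\big(\varepsilon_n+|1-\zeta^n|^2\big)+\frac n{2^j}\Big\},\qquad j\ge1.$$

Clearly $h_j\ge2^{-j}$. Since $|\zeta^n-\omega^n|\le n|\zeta-\omega|$, we also have

$$h_j(\zeta)\le2h_j(\omega)\big(1+4^j|\zeta-\omega|^2\big).\tag{9}$$

**Lemma 6.** *If (3) holds and $N=2^j$, then, with a constant depending only on $M$,*

$$\|Ty\|^2-\|y\|^2\lesssim\frac{h_j(\zeta)}N\sum_{q=0}^2N^{2q}\|(I-\bar\zeta T)^qy\|^2.$$

**Proof.** Denote the sum by $\rho$, and put $U=\bar\zeta T$ and $u_i=\|U^iy\|^2$. Expanding around $U^{i+1}y$ gives

$$u_{i+2}-2u_{i+1}+u_i\ge2\operatorname{Re}\langle U^i(I-U)^2y,U^{i+1}y\rangle\ge-M^2\rho/N^2.$$

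Hence $n(u_1-u_0)\le u_n-u_0+n^2M^2\rho/N^2$. By (3),

$$u_n-u_0\le\varepsilon_n\|y\|^2+\|y-T^ny\|^2\le\big(\varepsilon_n+2|1-\zeta^n|^2+2M^2n^2/N^2\big)\rho.$$

Divide by $n$ and take the infimum. □

The next lemma sums over scales before taking a supremum over frequencies. This is what gives the sharp exponent.

**Lemma 7.** *Let $a_j=\sqrt{\varepsilon_{\lceil2^{j/2}\rceil}}+2^{-j/2}$. There is a sequence $\eta_j\to0$ such that, for almost every $\zeta$ and all $j_1\ge j_0\ge1$,*

$$\sum_{j=j_0}^{j_1}h_j(\zeta)\le8\sum_{j=j_0}^{j_1}a_j+\eta_{j_0}.$$

**Proof.** First, $h_j\to0$ uniformly. Indeed, fix an integer $\Lambda\ge1$ and put $n_0=\lceil2^j/\Lambda^3\rceil$. Dirichlet's theorem gives $1\le q\le\Lambda^2$ with $|1-\zeta^{qn_0}|\le2\pi/\Lambda^2$. Taking $n=qn_0$ shows that $\limsup_j\|h_j\|_\infty\le(4\pi^2+1)/\Lambda$.

Next, let $\zeta$ not be a root of unity, and put

$$d_l=\min\{|1-\zeta^n|:2^l\le n\le2^{l+1}\}.$$

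Let $q_0=1,q_1,\dots$ be the denominators of the continued fraction convergents of $\arg\zeta/2\pi$. Then $|1-\zeta^{q_i}|\le2\pi/q_{i+1}$ and $q_{i+2}\ge2q_i$. If $q_i\le2^l<q_{i+1}$, a multiple of $q_i$ lies in $[2^l,2^{l+1}]$, so $d_l\le4\pi2^l/(q_iq_{i+1})$. Therefore, with absolute constants,

$$\sum_{l\ge0}\sqrt{d_l}\lesssim\sum_iq_i^{-1/2}\lesssim1.\tag{10}$$

Given $j$, let $l$ be the least nonnegative integer such that $t:=2^{l-j}\ge\max\{a_j,d_l\}$. Then $l\ge j/2$, and the integer $n$ that attains $d_l$ gives $h_j(\zeta)\le4t$. By minimality, $t<2a_j$ or $t<2d_{l-1}$.

In the first case, $h_j(\zeta)\le8a_j$. In the second, use $h_j(\zeta)\le2\|h_j\|_\infty^{1/2}\sqrt t$. For a fixed $l$, the values of $t$ in the second case are distinct powers of $2$ below $2d_{l-1}$, so their square roots sum to $O(\sqrt{d_{l-1}})$. By (10), the second case contributes $O(\sup_{j\ge j_0}\|h_j\|_\infty^{1/2})$ in total. □

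**Lemma 8.** *There are $c,C>0$, depending only on $M$, with the following property. If (3) holds and $\sum_{j=j_0}^{j_1}h_j\le c$ almost everywhere, then $\|f(T)\|\le C\|f\|_\infty$ for every matrix polynomial with spectrum in $[2^{j_0},2^{j_1}]$.*

**Proof.** Put $N=2^{j_0}$, $r=\exp(-2^{-j_1}/c)$ and $S=rT$. Let $K$ be the least constant such that $\|S^Nf(S)\|\le K\|f\|_\infty$ for all matrix polynomials. It is finite because $\|S^n\|\le Mr^n$. We shall bound it in terms of $M$.

*Step 1: lifting to a shift.* Apply Lemma 1(ii) to $S$. Let $V$ be the restriction of $U$ to the closed span of $\bigcup_{n\ge0}U^nB\mathcal H$. On this space,

$$\pi V=S\pi,\qquad\pi B=S^N,\qquad\|\pi\|\le1,\qquad\|B\|\le K.$$

Since $\|\pi V^n\|\to0$, the map $\pi$ vanishes on the unitary part of the Wold decomposition of $V$. Discarding that part, we may assume that $V$ is multiplication by $z$ on a vector-valued Hardy space $H^2$. Put $G=\pi^*\pi$.

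*Step 2: averaged inequalities.* Fix a smooth function $\chi$ that is positive on $(0,1)$ and zero elsewhere. Let $g_j(i)$ be the multiple of $\chi(i/2^j)$ for which $b_j=g_j^2$ is a probability vector. Put $p_j(z)=\sum_ig_j(i)z^i$. Smoothness gives

$$\int_{\mathbb T}|1-\zeta|^{2q}|p_j(\zeta)|^2d\zeta\lesssim4^{-jq}\quad(0\le q\le3),\qquad|b_j(i+1)-b_j(i)|\lesssim4^{-j}.\tag{11}$$

For $\xi\in H^2$, let $y_\zeta=p_j(\bar\zeta S)\pi\xi$. By Parseval's identity,

$$\Gamma_j(\xi):=\sum_ib_j(i)\big(G[V^{i+1}\xi]-G[V^i\xi]\big)=\int_{\mathbb T}\big(\|Sy_\zeta\|^2-\|y_\zeta\|^2\big)d\zeta.$$

Since $\pi V=S\pi$ and $\|\pi\|\le1$,

$$\|(I-\bar\zeta S)^qy_\zeta\|^2\le\int_{\mathbb T}|\zeta-\omega|^{2q}|p_j(\bar\zeta\omega)|^2\|\xi(\omega)\|^2d\omega.$$

Lemma 6, (9) and (11) now give $\Gamma_j(\xi)\lesssim2^{-j}\int h_j\|\xi\|^2$. Summation by parts also gives $\Gamma_j(\xi)\lesssim4^{-j}(1-r^2)^{-1}\|\xi\|^2$.

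Put $\tilde h_j=h_j$ for $j\le j_1$ and $\tilde h_j=2^{-j}(1-r^2)^{-1}$ for $j>j_1$. Since $2^{-j_1}\le c$ and $(1-r^2)^{-1}\le1+c2^{j_1}$, there is $C_1=C_1(M)$ such that

$$\Gamma_j(\xi)\le C_12^{-j}\int_{\mathbb T}\tilde h_j\|\xi\|^2,\qquad\sum_{j\ge j_0}\tilde h_j\le3c.\tag{12}$$

*Step 3: application of Lemma 5.* Take $G_{j_0}=\sum_ib_{j_0}(i)\Phi^i(G)$ and

$$E_j[\xi]=C_1\sum_{l\ge j}2^{-l}\int_{\mathbb T}\tilde h_l\|\xi\|^2.$$

Condition (i) of Lemma 5 is clear. Condition (ii) follows from (12), because $G_j$ is a convex combination of $\Phi$-iterates of $\sum_ib_j(i)\Phi^i(G)$. By (12) and Lemma 3, condition (iii) holds with $\delta\lesssim c$. Let $Q$ be the resulting operator.

The shift $V$ is nonexpansive for the Hilbert seminorm $Q[\cdot]^{1/2}$, so it satisfies the matrix von Neumann inequality in that seminorm. Also,

$$M^{-2}\|S^N\pi\xi\|^2\le G_{j_0}[\xi]\le M^2\|\pi\xi\|^2.$$

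Hence, for $\|f\|_\infty\le1$ and $x\in\mathbb C^d\otimes\mathcal H$,

$$\|S^{2N}f(S)x\|^2\le2M^2Q[f(V)Bx]\le2M^2Q[Bx]\le2M^2(2M^4+3\delta K^2)\|x\|^2.$$

Write $z^Nf=z^Nf^{[j_0]}+z^{2N}g$, where $\|g\|_\infty\le4$. Apply Lemma 2 to the first term and the last estimate to the second. This gives $K\lesssim1+\sqrt c\,K$, with a constant depending only on $M$. For small $c$, it follows that $K\lesssim1$.

Finally, let $f$ have spectrum in $[N,2^{j_1}]$. Then $f(T)=\tilde f(S)$, where $\tilde f(z)=f(z/r)$ is divisible by $z^N$. By the maximum principle, $\|\tilde f\|_\infty\le r^{-2^{j_1}}\|f\|_\infty=e^{1/c}\|f\|_\infty$. □

For $\alpha>0$ we also need a square function estimate. Its proof adapts to resolvents a bisection argument familiar from the theory of conditional bases; compare [12].

**Lemma 9.** *If (3) holds and $\varepsilon_n=O((\log\log n)^{-2})$, then $\int_0^\infty\|\psi(tA)x\|^2\,dt/t\lesssim\|x\|^2$, where $A=I-T$.*

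**Proof.** It suffices to work on $\mathcal H_0$. The operator $(I+\sigma A)^{-1}$ is the average of the $T^n$ with weights $\sigma^n/(1+\sigma)^{n+1}$. Its norm is therefore at most $M$. Splitting the average at $n=\sqrt\sigma$ shows that its real part is at most $1+\eta$, where $\eta\lesssim(\log\log\sigma)^{-2}$ for large $\sigma$. Testing this on $u+\sigma Au$ gives

$$\sigma\operatorname{Re}\langle Au,u\rangle\ge-2\eta\|u\|^2-(1+2\eta)\sigma^2\|Au\|^2.\tag{13}$$

Fix $t\in[1,2]$, and put $P_i=(I+2^itA)^{-1}$ and $P_i'=I-P_i$. Use (13) with $u=P_ix$ and $\sigma=2^it/\log i$. We obtain $-\operatorname{Re}\langle P_i'x,P_ix\rangle\lesssim\|x\|^2/\log i$. Thus

$$\|P_ix\|^2+\|P_i'x\|^2\le(1+C/\log i)\|x\|^2,\qquad i\ge2.\tag{14}$$

Let $m_l=2^{2^l}$. To the interval $[m_l,m_{l+1}]$ attach the vector $y_l=P'_{m_{l+1}}P_{m_l}\cdots P_{m_0}x$. Since $\sum_l1/\log m_l<\infty$, (14) gives $\sum_l\|y_l\|^2\lesssim\|x\|^2$.

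Now bisect repeatedly. If $y$ is attached to $[a,b]$ with $b-a\ge2$, put $i=\lfloor(a+b)/2\rfloor$, and attach $P_i'y$ to $[a,i]$ and $P_iy$ to $[i,b]$. Inside $[m_l,m_{l+1}]$ there are at most $2^{l+1}$ generations. Each multiplies the sum of squared norms by at most $1+O(2^{-l})$. The vectors $z_j$ attached to the unit intervals $[j,j+1]$ therefore satisfy

$$\sum_{j\ge2}\|z_j\|^2\lesssim\|x\|^2.\tag{15}$$

Each $z_j$ is obtained from $x$ by applying distinct factors $P_i$ with $i\le j$ and distinct factors $P_i'$ with $i>j$. Define

$$\varphi(z)=\prod_{i\le0}\frac1{1+2^iz}\prod_{i\ge1}\frac{2^iz}{1+2^iz}.$$

Then $\varphi(2^jtA)x$ is obtained from $z_j$ by applying the missing factors.

The products of the missing factors are uniformly bounded. Indeed, all subproducts of $\prod_i|1+2^iz|^{-1}$ are uniformly bounded on $\Sigma$. So, if an index set $L$ has maximum $m$,

$$\Big|\prod_{i\in L}(1+2^iz)^{-1}-(1+2^mz)^{-1}\Big|\lesssim\min\{|2^mz|,|2^mz|^{-1}\},$$

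and the first assertion of Lemma 4 applies. The factors $P_i'$ are treated in the same way, with $1/z$ in place of $z$.

Thus $\|\varphi(2^jtA)x\|\lesssim\|z_j\|$. Integrating (15) over $t\in[1,2]$ gives $\int_4^\infty\|\varphi(tA)x\|^2dt/t\lesssim\|x\|^2$. On $(0,4)$ we have $\|\varphi(tA)\|\lesssim\|2tA(I+2tA)^{-1}\|\lesssim t$. Lemma 4 completes the proof. □

We can now prove sufficiency.

**Theorem 1.** *Let $\kappa\in[0,1)$ and $\alpha\in[0,1]$, and suppose that $\{k_n\}$ satisfies* (C$_\alpha$). *Then every linear $(k_n,\kappa)$-asymptotically demicontractive operator satisfying* (R$_\alpha$) *is nonexpansive for an equivalent inner product.*

**Proof.** By Lemma 1, it suffices to bound $\|f(T)\|$ uniformly over matrix polynomials with $\|f\|_\infty\le1$.

(Case I) Let $\alpha=0$. Since $\{\varepsilon_n\}$ is nonincreasing, (C$_0$) gives $\sum_ja_j<\infty$. By Lemma 7, there is $j_0$ for which the hypothesis of Lemma 8 holds with every $j_1$. Hence $(f-f^{[j_0]})(T)$ is uniformly bounded. So is $f^{[j_0]}(T)$, because $f^{[j_0]}$ has bounded degree and bounded coefficients.

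(Case II) Let $0<\alpha\le1$. We first show that

$$\sup_{t>0}\|f(T)\psi(tA)\|\lesssim1.\tag{16}$$

Let $l$ be the least positive integer with $t\le2^l$, and put $m=\lceil l/\alpha\rceil$. The bound $\|(I+tA)^{-1}\|\le M$ and (R$_\alpha$) give

$$\|\psi(tA)\|\lesssim1,\qquad\|A\psi(tA)\|\lesssim2^{-l},\qquad\|T^n\psi(tA)\|\lesssim2^ln^{-\alpha}.\tag{17}$$

Write $f=\sum_{j\ge0}u_j$, where $u_0=f^{[0]}$ and $u_j=f^{[j]}-f^{[j-1]}$. We treat three ranges of $j$.

*The range $j\le l$.* For $j\ge1$ and $n=2^{j-1}$, write

$$u_j(z)-u_j(1)=u_j(1)(z^n-1)+(z-1)z^ng(z).$$

Bernstein's inequality for $z^{-n}u_j$ gives $\|g\|_\infty\lesssim2^j$. By Lemma 2, $\|(u_j(T)-u_j(1))y\|\lesssim2^j\|Ay\|$, and this is also true for $j=0$. Since $\|f^{[l]}(1)\|\le3$, (17) gives $\|f^{[l]}(T)\psi(tA)\|\lesssim1$.

*The range $j>m$.* Factor $z^n$, $n=2^{j-2}$, out of $u_j$. Lemma 2 and (17) give $\|u_j(T)\psi(tA)\|\lesssim2^{l-\alpha j}$. The sum over $j>m$ is bounded.

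*The range $l<j\le m$.* This range is empty if $\alpha=1$. If $\alpha<1$, then $a_j\lesssim1/j$. By Lemmas 7 and 8, there is $\gamma>0$ such that $\|(f^{[b]}-f^{[a]})(T)\|\lesssim1$ whenever $a$ is large and $a\le b\le(1+\gamma)a$. For large $l$, the interval $[l,m]$ splits into a bounded number of such intervals. For bounded $l$, apply Lemma 2 to each term.

This proves (16). Lemma 9 applies to both $T$ and $T^*$. For $x\in\mathbb C^d\otimes\mathcal H_0$ and any $y$, Lemma 4 and the Cauchy–Schwarz inequality therefore give

$$|\langle f(T)x,y\rangle|\le30\int_0^\infty\|f(T)\psi(tA)\|\,\|\psi(tA)x\|\,\|\psi(tA^*)y\|\frac{dt}t\lesssim\|x\|\,\|y\|.$$

On $\mathbb C^d\otimes\ker A$ we have $f(T)=f(1)$, so the proof is complete. □

We turn to necessity. Foguel's operator [4] is a real triangular block matrix whose diagonal entries are the backward and forward shifts. It has bounded powers and is not similar to a contraction. Multiplying its off-diagonal entry by a small positive number is a similarity. Hence, for every $\sigma>0$, there is an operator $W$ on a real Hilbert space $\mathcal E$ that is not similar to a contraction and satisfies $\sup_n\|W^n\|\le e^\sigma$.

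We insert $W$ very slowly into a weighted shift. Shifts with matrix weights were also used for counterexamples in [7].

**Lemma 10.** *Let $0<\kappa<1$, $\sigma=\kappa/200$, $1\ge\beta_1\ge\beta_2\ge\dots\ge0$ and $L\le\infty$. Put*

$$s_j=\sum_{i=1}^j\beta_i/i,\qquad\nu_j=\lfloor s_j\rfloor,\qquad\theta_j=s_j-\nu_j.$$

*On $\bigoplus_{0\le j<L}\mathcal E$, with $e_L=0$ when $L$ is finite, define*

$$S(v\otimes e_j)=e^{\sigma(\theta_{j+1}-\theta_j)}W^{\nu_{j+1}-\nu_j}v\otimes e_{j+1}.$$

*Then $\|S^n\|\le2$ and $\|S^ny\|^2\le(1+\beta_n^2)\|y\|^2+\kappa\|y-S^ny\|^2$.*

**Proof.** The weight of $S^n$ from $j$ to $j+n$ has norm at most $\min\{e^{2\sigma},e^{\sigma(s_{j+n}-s_j)}\}$. This gives the first assertion.

For the second, we may work in one residue class modulo $n$, whose positions we number $m=0,1,\dots$. The $m$-th weight has norm at most $1+\gamma_m$, where $\gamma_0=4\sigma$ and $\gamma_m=4\sigma\beta_n/(m+1)$ for $m\ge1$. With $d=y-S^ny$, induction gives

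$$\|y_m\|\le\sum_{i\le m}\big(\|d_i\|+\gamma_i\|y_i\|\big).$$

Put $Y^2=\sum_m\|y_m\|^2/(m+1)^2$. Hardy's inequality yields $Y\le2\|d\|+8\sigma Y$, so $Y\le4\|d\|$. Consequently,

$$\|S^ny\|^2-\|y\|^2\le3\sum_m\gamma_m\|y_m\|^2\le12\sigma\big(Y^2+\beta_n^2\|y\|^2\big)\le\kappa\|d\|^2+\beta_n^2\|y\|^2.\qquad□$$

**Theorem 2.** *Let $\alpha\in[0,1]$ and $\kappa\in(0,1)$; if $\alpha=1$, allow also $\kappa=0$. Suppose that* (C$_\alpha$) *fails. Then some linear $(k_n,\kappa)$-asymptotically demicontractive operator on a separable real Hilbert space satisfies* (R$_\alpha$) *and is not nonexpansive for any equivalent inner product.*

**Proof.** In the first two cases we reach a contradiction as follows. Suppose that there is $C$ such that, for all $q\ge1$ and $\eta>0$, there are operators

$$I\le Z_0,\dots,Z_q\le CI\quad\text{with}\quad W^*Z_{i+1}W\le Z_i+\eta I.\tag{18}$$

Let $q\to\infty$ and $\eta\to0$. A weak cluster point $Z$ of the averages $q^{-1}\sum_{i=1}^qZ_i$ satisfies $I\le Z\le CI$ and $W^*ZW\le Z$. This is impossible by the choice of $W$.

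(Case I) Let $\alpha=0$. Take $T=S$ in Lemma 10, with $L=\infty$ and $\beta_n=\min\{1,\sqrt{\varepsilon_n}\}$. Then (2) holds. Since (C$_0$) fails, $s_j\to\infty$, so for each $i\ge0$ there is $j_i$ with $\nu_{j_i}=i$.

Put $J_iv=e^{\sigma\theta_{j_i}}v\otimes e_{j_i}$. Then $S^{j_{i+1}-j_i}J_i=J_{i+1}W$. If a bounded $Q\ge I$ satisfied $T^*QT\le Q$, then $Z_i=J_i^*QJ_i$ would satisfy (18).

(Case II) Let $0<\alpha<1$. Choose a sequence of large integers $N$ along which $\sqrt{\varepsilon_N}\log N\to\infty$. For each such $N$, take $S$ from Lemma 10 with

$$\beta_i\equiv\beta:=\sqrt{\varepsilon_N}\le\tfrac12,\qquad L=\lfloor N^{1-\alpha}/4\rfloor.$$

Put $\mu=4L/N\le N^{-\alpha}$ and $T_N=(1-\mu)I+\mu S$.

The power $T_N^n$ is the mean of $S^X$, where $X$ is binomial with parameters $n$ and $\mu$. The function $v\mapsto\|v\|^2-\kappa\|x-v\|^2$ is convex, so Lemma 10 gives (2) for $n\le N$. For $n\ge N$, the identity $S^L=0$ and Chebyshev's inequality give $\|T_N^n\|\le2\,\mathbb P(X<L)\le8/9$. Thus (2) holds for all $n$. Moreover, uniformly in $N$,

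$$\|T_N^{n+1}-T_N^n\|\le6N^{-\alpha}(8/9)^{\lfloor n/N\rfloor}\lesssim n^{-\alpha}.$$

Hence $T=\bigoplus_NT_N$ satisfies (2) and (R$_\alpha$).

Suppose that $T$ is nonexpansive for an equivalent inner product. Then there are operators $I\le Q_N\le CI$ with $T_N^*Q_NT_N\le Q_N$. For $m\ge0$, the operator $e^{-m(I-S)}=e^{-(m/\mu)(I-T_N)}$ is nonexpansive for $Q_N$.

Put $w=\lceil L^{3/4}\rceil$, and let $j_0<\dots<j_q$ be the indices $j\in[w,L/2]$ with $\nu_j>\nu_{j-1}$. We have $q=\frac\beta4\log L+O(1)\to\infty$. Since $\beta\le1/2$, the sequence $\nu$ is constant on each $[j_i,2j_i]$. Define

$$J_iv=w^{-1/2}\sum_{j_i\le j<j_i+w}e^{\sigma\theta_j}v\otimes e_j .$$

Then $\|v\|\le\|J_iv\|\le2\|v\|$, and

$$S^nJ_iv=w^{-1/2}\sum_{\substack{j_i+n\le j<j_i+n+w\\ j<L}}e^{\sigma\theta_j}W^{\nu_j-\nu_{j_i}}v\otimes e_j.$$

For $m=j_{i+1}-j_i$, it follows that $S^mJ_i=J_{i+1}W$ and $\|S^nJ_i-S^mJ_i\|\lesssim\sqrt{|n-m|/w}$. Average over $n$ with the Poisson distribution of mean $m\le L$. This gives

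$$\|e^{-m(I-S)}J_i-J_{i+1}W\|\lesssim(\sqrt L/w)^{1/2}\le L^{-1/8}.$$

Thus $Z_i=J_i^*Q_NJ_i$ satisfies (18) with $\eta\lesssim L^{-1/8}$, a contradiction.

(Case III) Let $\alpha=1$. We use the logarithmic growth of triangular truncation [13]; the use of conditional bases for such examples goes back to [6,12]. Choose a sequence of large integers $N$ along which $\sqrt{\varepsilon_N}\log\log N\to\infty$. Put $\beta=\sqrt{\varepsilon_N}\le1$ and $d=\lfloor\sqrt{\log N}\rfloor$.

Let $X$ be the $d\times d$ matrix with entries $1/(i-j)$ for $i>j$ and $0$ otherwise. For a diagonal matrix $D$, put

$$\widehat D=\begin{pmatrix}D&\frac\beta\pi(XD-DX)\\0&D\end{pmatrix}.$$

The map $D\mapsto\widehat D$ is a unital algebra homomorphism.

If $P$ is the projection onto the coordinates $i>l$, then $XP-PX=-PX(I-P)$. This has norm at most $\pi$ by Hilbert's inequality. Therefore

$$\|\widehat P(x,y)\|^2\le\big(\|x\|+\beta\|(I-P)y\|\big)^2+\|Py\|^2\le(1+\beta^2)\|(x,y)\|^2.$$

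Summation by parts gives, with $D_0=0$,

$$\|\widehat D\|\le\sqrt{1+\beta^2}\,\sum_{i=1}^d|D_i-D_{i-1}|.\tag{19}$$

Let $\lambda_i=d^{-4i}$, so that $\lambda_d\ge1/N$ for large $N$. Put $T_N=\widehat D$ with $D_i=1-\lambda_i$. By (19), $\|T_N^n\|\le k_N(1-1/N)^n$. This is at most $k_n$ for $n\le N$, and at most $1$ for $n\ge N$. The function $\lambda(1-\lambda)^n$ is unimodal on $[0,1]$ and bounded by $1/n$, so (19) also gives $\|T_N^{n+1}-T_N^n\|\le3/n$. Hence $T=\bigoplus_NT_N$ satisfies (R$_1$), and it satisfies (2) with $\kappa=0$.

Let $\Theta=\operatorname{diag}((-1)^{d-i+1})$. The matrix $(X\Theta-\Theta X)\Theta$ has entries $2/(i-j)$ when $i-j$ is positive and odd, and $0$ otherwise. Testing on a constant vector shows that its norm is at least $\log d-O(1)$. Since $\|X\|\le1+\log d$, every diagonal $D$ satisfies

$$\|D-\Theta\|\le3/d\quad\Longrightarrow\quad\|\widehat D\|\ge\frac\beta\pi\big(\log d-O(1)\big).\tag{20}$$

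The right-hand side tends to infinity with $N$.

Put $r_\tau(\lambda)=(2-\tau\lambda)/(2+\tau\lambda)$ and

$$\tau_l=2d^{4l+2},\qquad l=1,\dots,d.\tag{21}$$

The number $r_{\tau_l}(\lambda_i)$ is within $2/d^2$ of $-1$ if $l\ge i$, and within $2/d^2$ of $1$ if $l<i$. By (20), $\|\prod_lr_{\tau_l}(I-T_N)\|\to\infty$. But $|r_\tau(1-z)|\le1$ for $|z|\le1$. By von Neumann's inequality, $T$ is not similar to a contraction. □

**Corollary 1.** *Let $0<\kappa<1$ and $0\le\alpha\le1$. Every linear $(k_n,\kappa)$-asymptotically demicontractive operator satisfying* (R$_\alpha$) *is nonexpansive for an equivalent inner product if and only if* (C$_\alpha$) *holds. For $\alpha=1$, the same is true with $\kappa=0$.*

**Example 1.** The three regimes are distinct. The sequence $k_n=1+(\log(n+1))^{-2}$ satisfies (C$_\alpha$) for every $\alpha>0$, but not for $\alpha=0$. The sequence $k_n=1+(\log(n+1))^{-1/2}$, for which [7] gives a counterexample, satisfies it only for $\alpha=1$. In particular, no counterexample with that bound is a Ritt operator.

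## 4. Applications

We return to (1). The following iteration uses no powers and no auxiliary contraction, and its parameters do not depend on $k_n$ or $\kappa$.

**Algorithm 1** (multistep implicit midpoint iteration). Choose $x_1\in\mathcal H$. Given $x_n$, put $x_n^{(0)}=x_n$ and compute

$$x_n^{(i)}=x_n^{(i-1)}-\tau_n^{(i)}(I-T_i)\Big(\frac{x_n^{(i-1)}+x_n^{(i)}}2\Big),\quad i=1,\dots,p,\qquad x_{n+1}=x_n^{(p)}.$$

The steps $\tau_n^{(i)}>0$ satisfy

$$\sum_{n\ge1}\min\{\tau_n^{(i)},1/\tau_n^{(i)}\}=\infty,\qquad i=1,\dots,p.\tag{22}$$

**Theorem 3.** *Let $T_1,\dots,T_p$ be commuting linear operators, each satisfying the hypotheses of Theorem 1 with its own $k_n$, $\kappa$ and $\alpha$. Let $\Xi$ be the solution set of (1). Then every step of Algorithm 1 has a unique solution, and $x_n$ converges strongly to the metric projection $P_\Xi x_1$.*

**Proof.** Fix $T=T_i$ and omit the superscript. The operator $2I+\tau(I-T)$ is invertible for $\tau>0$, and a step of size $\tau$ applies $r_\tau(I-T)$.

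Put $b_n(z)=\prod_{l\le n}r_{\tau_l}(1-z)$. For $|z|\le1$,

$$1-|r_\tau(1-z)|^2=\frac{8\tau\operatorname{Re}(1-z)}{|2+\tau(1-z)|^2}\ge\frac{\operatorname{Re}(1-z)}2\min\{\tau,1/\tau\}.$$

By (22) and Dini's theorem, $|(1-z)b_n(z)|$ decreases uniformly to $0$ on the closed disc. Theorem 1 and von Neumann's inequality give

$$\sup_n\|b_n(T)\|<\infty,\qquad\|b_n(T)(I-T)\|\to0.$$

Since $b_n(1)=1$, the operators $b_n(T)$ converge strongly to the mean ergodic projection $P$ onto $\operatorname{Fix}(T)$.

Averaging (3) gives $\operatorname{Re}\langle Px,x\rangle\le\|x\|^2$. For $u\in\operatorname{ran}P$ and $v\in\ker P$, this reads $\operatorname{Re}\langle u,v\rangle+\|v\|^2\ge0$. Scaling $v$ shows that $u\perp v$, so $P$ is orthogonal for the original inner product.

By commutativity, $x_{n+1}=\prod_ib_n^{(i)}(T_i)x_1$. The product converges strongly to a product of commuting orthogonal projections, which equals $P_\Xi$. □

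For Ritt operators, the rate condition cannot be weakened even for this single algorithm.

**Theorem 4.** *Suppose that $(k_n-1)(\log\log n)^2$ is unbounded. Then there are a linear operator $T$ with $\|T^n\|\le k_n$ and $\|T^{n+1}-T^n\|\le3/n$, steps satisfying (22), and an initial point for which Algorithm 1, with $p=1$, produces an unbounded sequence.*

**Proof.** Use Case III of Theorem 2, choosing the summands $T_N$ inductively. For each summand, append to the step sequence the $d$ steps (21), followed by one step of size $1$. The unit steps ensure (22).

Choose each new $N$ so large that $d^3$ exceeds the sum of all earlier steps. Since $|r_\tau(\lambda_i)-1|\le\tau d^{-4}$, the product of the earlier factors is within $1/d$ of $1$ at every $\lambda_i$. After the $d$ new steps, the iteration operator on the new summand is therefore $\widehat D$, with $\|D-\Theta\|\le3/d$.

By (20), the iteration operators are not uniformly bounded. The uniform boundedness principle provides the initial point. □

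## 5. Conclusions

We answered Question 1 for linear operators with $0<\kappa<1$, at every regularity rate $n^{-\alpha}$ with $0\le\alpha\le1$. Rates with $\alpha<1$ relax the condition on $k_n$ only slightly, whereas the rate $1/n$ replaces a logarithm by an iterated logarithm. In the latter case, the same condition decides whether the variable-step implicit midpoint rule converges for the whole class.

Three matters are not settled here:

(i) For $\kappa=0$ and $\alpha<1$, we prove only that (C$_\alpha$) is sufficient.

(ii) If $\|T^{n+1}-T^n\|\to0$ with no power rate, (C$_0$) is sufficient, but we do not prove that it is necessary.

(iii) For $\alpha<1$, our counterexamples rule out renorming. They do not show that Algorithm 1 diverges.
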